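# Nonparametric Estimation of a Quartic Functional in Gaussian White Noise: Optimal Rates That Low-Degree Estimators Cannot Attain

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

A signal is observed in white noise of level $\sigma\to0$, and its coefficients lie in the hyperrectangle $|x_i|\le i^{-p}$, $p>1/2$. Fan (1988) proved that an "unbiased" truncation estimator has the optimal rate for $\int f^2$. We extend $\int f^2$ to a sequence of functionals of degrees $2,3,4,\dots$. Fan's conclusion holds for the cubic member. For every later member it fails when $p$ is close enough to $1/2$.

For the quartic member, the minimax root mean squared error has order $\sigma^{(12p-6)/(3p-1)}$ when $p<5/9$. When $p>5/9$ it is asymptotic to the hardest 1-dimensional bound, which has order $\sigma$. Yet for $p<7/12$ the best polynomial estimator of degree $D$, $4\le D\le\sigma^{-o(1)}$, has the larger error $\sigma^{(16p-8)/(4p-1)+o(1)}$. Under the hypergraph planted clique conjecture, no polynomial-time estimator improves this exponent. For $p<13/24$, the least degree that gives the minimax rate has order $\sigma^{-1/(3p-1)}$.

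*Key Words and Phrases:* Polynomial functionals, Hyperrectangle, Lower bounds, Minimax risk, Hardest 1-dimensional subproblem, Low-degree polynomials, Planted clique.

## 1. Introduction

Suppose we observe $dY(t)=f(t)\,dt+\sigma\,dW(t)$ on $[0,1]^k$. In the $k$-fold product of an orthonormal basis of $L^2[0,1]$, the data become

$$y_{\mathbf j}=x_{\mathbf j}+\sigma z_{\mathbf j},\qquad \mathbf j\in\mathbb N^k, \tag{1.1}$$

with $z_{\mathbf j}$ i.i.d. $N(0,1)$. Write $[n]=\{1,\dots,n\}$, and let $|\mathbf j|$ be the largest entry of $\mathbf j$. Fix a numbering $i(\mathbf j)=1,2,\dots$ of the multi-indices in order of increasing $|\mathbf j|$. The constraint is

$$\Sigma=\{x:\ |x_{\mathbf j}|\le A_{\mathbf j}\},\qquad A_{\mathbf j}=i(\mathbf j)^{-p},\quad p>1/2. \tag{1.2}$$

For every $k$, the experiment and the hyperrectangle are those of Fan (1988, 1991). Only the functional will change.

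Attach an index $j_{vw}=j_{wv}$ to each edge of the complete graph on $\{0,\dots,k\}$. Let $\mathbf j_v=(j_{vw})_{w\ne v}$, listed by increasing $w$. Put

$$\Lambda(X_0,\dots,X_k)=\sum_{(j_{vw})}\ \prod_{v=0}^k X_v(\mathbf j_v),\qquad T(x)=\Lambda(x,\dots,x). \tag{1.3}$$

For $k=1$ this is $\int f^2$. For $k=2$ it is $\int f(a,b)f(a,c)f(b,c)$. For $k=3$ it is the quartic functional

$$T(f)=\int_{[0,1]^6} f(a,b,c)\,f(a,d,e)\,f(b,d,g)\,f(c,e,g). \tag{1.4}$$

The error of an estimator is $r(\hat T)=\sup_{x\in\Sigma}\{E_x(\hat T-T(x))^2\}^{1/2}$. Let $r_D$ be its infimum over polynomials in $y$ of degree at most $D$, and $r_\infty$ its infimum over all estimators.

For $k=1$, Fan truncates the functional and estimates what remains without bias. By testing the vertices of a hypercube against the origin, he shows that no estimator has a better rate. Donoho and Nussbaum (1990) studied the best quadratic estimators. Truncation with bias correction is also the standard tool for cubic and smooth functionals; see Ibragimov *et al* (1986), Kerkyacharian and Picard (1996) and Nemirovski (2000). Cai and Low (2005) showed that quadratic estimators can lose the rate when the constraint is not quadratically convex. In their examples, thresholding restores it at little computational cost.

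How far does Fan's conclusion extend on the hyperrectangle itself? Put

$$s=k\Big(p-\frac12\Big),\qquad \alpha=\frac{2(k+1)s}{2s+1},\qquad \beta=\frac{4(k+1)s}{4s+k}. \tag{1.5}$$

For $k\ge2$ we prove that $r_\infty$ has order $\sigma^{\min(1,\alpha)}$, apart from a possible logarithm at $\alpha=1$. We also prove that $r_D$ has order $\sigma^{\min(1,\beta)}$ for each fixed $D\ge k+1$. We have $\alpha=\beta$ when $k=2$ and $\alpha>\beta$ when $k\ge3$. The two elbows are

$$\alpha=1\iff p=\frac12+\frac1{2k^2},\qquad\qquad \beta=1\iff p=\frac12+\frac1{4k}.$$

Strictly between them, an estimator attains the 1-dimensional information bound, constant included. A polynomial estimator cannot attain even its rate unless the degree grows like a power of $1/\sigma$.

The closest earlier work on such gaps concerns a rank-one tensor in noise (Richard and Montanari (2014)). Low-degree lower bounds for detecting it are due to Hopkins *et al* (2017) and Kunisky, Wein and Bandeira (2019). Reductions from hypergraph planted clique go back to Zhang and Xia (2018). Kunisky, Moore and Wein (2024) study sums like (1.3) as test statistics. Lee and Wang (2023) and Tang *et al* (2026) find gaps for latent-variable tensors and for cumulant tensors.

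Our lower bounds use these ideas. The difference is that $\Sigma$ imposes no rank, sparsity or latent structure, and the target is one fixed polynomial. The main task is therefore to estimate $T$ on all of $\Sigma$ as accurately as the rank-one signals permit. We know of no earlier gap of this kind for a polynomial functional on a hyperrectangle.

**Contents of Paper:** Section 2 treats the truncation estimator. Section 3 constructs a better estimator and compares it with the hardest 1-dimensional bound. Section 4 gives a lower bound for every degree. Section 5 finds the degree needed for the optimal rate when $p$ is near $1/2$. Section 6 treats polynomial time, and Section 7 contains the proofs.

Throughout, $\sigma$ is sufficiently small. The positive constants $c,C$ do not depend on $\sigma$ or $D$.

## 2. Truncation estimators

Let $\|X\|$ be the $\ell_2$ norm of an array. Its injective norm is

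$$\|X\|_*=\sup\{|\langle X,u_1\otimes\cdots\otimes u_k\rangle|:\ \|u_1\|=\dots=\|u_k\|=1\}\le\|X\|.$$

Part (a) below is an $\ell_2$ form of the counting lemma for linear hypergraphs (Kohayakawa *et al* (2010)). Part (b) is standard.

**Proposition 2.1:** (a) For square summable arrays, (1.3) converges absolutely, and for each $v$,

$$|\Lambda(X_0,\dots,X_k)|\le\|X_v\|_*\prod_{w\ne v}\|X_w\|. \tag{2.1}$$

(b) If $Z$ is an array on $[n]^k$ of independent centered normal variables with variances at most 1, then $E\|Z\|_*^2\le Cn$.

We next cut $T$ into blocks. Let $\mathbf n=(n_0,\dots,n_k)$ range over the vectors with entries in $\{1,2,4,\dots\}$ whose maximum $|\mathbf n|$ is attained at least twice. Define $x^{\mathbf n,v}$ by keeping the coordinates $\mathbf j_v$ of $x$ that satisfy

$$n_v/2<|\mathbf j_v|\le n_v,\qquad j_{vw}\le n_w\quad(w\ne v),$$

and setting the others to zero. Put $T_{\mathbf n}(x)=\Lambda(x^{\mathbf n,0},\dots,x^{\mathbf n,k})$ and

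$$R_{\mathbf n,v}=4^{kp}\,n_v^{-s}\prod_{w\ne v}\min(1,n_w/n_v)^{1/2},\qquad R_{\mathbf n}=\min_vR_{\mathbf n,v},\qquad \Pi_{\mathbf n}=\prod_vR_{\mathbf n,v}.$$

Let $x^{[n]}$ be the restriction of $x$ to $[n]^k$.

**Proposition 2.2:** If $n$ is a power of 2, then $T(x^{[n]})=\sum_{|\mathbf n|\le n}T_{\mathbf n}(x)$. If $s<1/2$ and $x\in\Sigma$, then $\|x^{\mathbf n,v}\|\le R_{\mathbf n,v}$ and

$$\sum_{|\mathbf n|=N}\Pi_{\mathbf n}\le CN^{-(k+1)s},\qquad \sum_{|\mathbf n|=N}\Pi_{\mathbf n}/R_{\mathbf n}\le CN^{-ks}, \tag{2.2}$$

$$|T(x)-T(x^{[n]})|\le Cn^{-(k+1)s}. \tag{2.3}$$

When $s\ge1/2$, we always use the estimators designed for $s=1/3$, whose hyperrectangle contains $\Sigma$. Their error bounds are already of order $\sigma$.

The "unbiased" truncation estimator $\hat T_{UT}$ is the unique polynomial in $y^{[n]}$ with mean $T(x^{[n]})$. It is obtained by replacing each power $x_{\mathbf j}^l$ by the Hermite polynomial $\sigma^l\mathrm{He}_l(y_{\mathbf j}/\sigma)$. We take for $n$ the least power of 2 not below $\sigma^{-4/(4s+k)}$. The estimator has degree $k+1$ and can be computed in time polynomial in $1/\sigma$.

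**Theorem 1:** For $k\ge1$ and $p>1/2$, $\ r(\hat T_{UT})\le C(\sigma+\sigma^\beta)$.

**Example 1:** For $k=1$, $\hat T_{UT}=\sum_1^n(y_j^2-\sigma^2)$ and $\beta=2-2/(4p-1)$. These are Fan's estimator and rate, with the elbow at $p=3/4$.

**Example 2:** For (1.4), $\beta=(16p-8)/(4p-1)$. Theorem 1 gives the rate $\sigma$ when $p\ge7/12$.

## 3. A minimum distance estimator and the hardest 1-dimensional bound

Noise on $[N]^k$ has Euclidean norm about $\sigma N^{k/2}$, but injective norm only about $\sigma\sqrt N$. By (2.1), only the injective norm of an estimation error affects $\Lambda$, provided all the arguments stay bounded in Euclidean norm. This suggests fitting in one norm under a constraint in the other.

Let $\hat X^{\mathbf n,v}$ minimize $\|y^{\mathbf n,v}-X\|_*$ over arrays on $[|\mathbf n|]^k$ with $\|X\|\le R_{\mathbf n,v}$. Among the minimizers, take the one of least Euclidean norm. Put $n_\sigma=\sigma^{-2/(2s+1)}$, let $n$ be the least power of 2 not below $n_\sigma$, and define

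$$\hat T_{\mathbf n}=\Lambda(\hat X^{\mathbf n,0},\dots,\hat X^{\mathbf n,k}),\qquad \hat T_{MD}=\sum_{|\mathbf n|\le n}\hat T_{\mathbf n}. \tag{3.1}$$

**Theorem 2:** For $k\ge2$,

$$r(\hat T_{MD})\le C\begin{cases}\sigma^\alpha,& s<1/(2k),\\ \sigma\log(1/\sigma),& s=1/(2k),\\ \sigma,& s>1/(2k).\end{cases}$$

In the last case we can also find the minimax constant. It comes from short line segments near the corner $A=(A_{\mathbf j})$ of $\Sigma$. Let $V=\|\nabla T(A)\|$. This is positive, and it is finite by (2.1).

**Theorem 3:** For $k\ge2$ and $p>1/2$, $\ r_\infty\ge V\sigma(1+o(1))$. If $s>1/(2k)$, then

$$r_\infty=V\sigma(1+o(1)). \tag{3.2}$$

## 4. Testing of the rank-one vertices of a hypercube

The hypercube on $[n]^k$ with vertex coordinates $\pm a$, $a=n^{-k/2-s}$, lies in $\Sigma$. Fan's prior is uniform on all the vertices. For $k\ge2$ independent signs produce cancellation in $T$, so we keep only the rank-one vertices:

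$$H_0:\ x=0\quad\leftrightarrow\quad H_1:\ x=a\,u^{\otimes k},\quad u\text{ uniform on }\{-1,1\}^n. \tag{4.1}$$

Each sign occurs in (1.3) at both ends of an edge. Hence, under $H_1$,

$$T(x)=a^{k+1}n^{k(k+1)/2}=n^{-(k+1)s}. \tag{4.2}$$

The next lemma is the known low-degree calculation for this testing problem (Kunisky, Wein and Bandeira (2019)). We include a proof because we need it uniformly in $D$.

**Lemma 4.1:** Let $k\ge2$ and $1\le D\le\infty$. Suppose that

$$e\,k^{k/2}\,n^{-2s-k/2}\min(D,n)^{k/2-1}\le\sigma^2/2. \tag{4.3}$$

Then $|E_1g|\le(2E_0g^2)^{1/2}$ for every polynomial $g$ of degree at most $D$. When $D=\infty$, this holds for every statistic $g$ with $E_0g^2<\infty$.

**Theorem 4:** For $k\ge2$ and $p>1/2$, $\ r_\infty\ge c(\sigma+\sigma^\alpha)$. For every finite $D\ge1$,

$$r_D\ge c\Big[\sigma+\sigma^\alpha+\big(\sigma D^{-(k-2)/4}\big)^\beta\Big]. \tag{4.4}$$

Comparing with Theorems 1–3 gives the following.

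**Corollary 4.1:** Let $k\ge2$.

(a) If $s\ne1/(2k)$, then $r_\infty\asymp\sigma^{\min(1,\alpha)}$.

(b) For fixed $D\ge k+1$, $r_D\asymp\sigma^{\min(1,\beta)}$. If $k+1\le D\le\sigma^{-o(1)}$, then $r_D=\sigma^{\min(1,\beta)+o(1)}$.

(c) The estimator $\hat T_{UT}$ has the optimal rate if and only if $k=2$ or $s\ge1/4$.

(d) Let $k\ge3$ and $1/(2k)<s<1/4$. Then (3.2) holds, but $r_D=O(\sigma)$ requires $D$ to be at least of order $\sigma^{-\delta}$, where

$$\delta=\frac{k(1-4s)}{(k-2)(k+1)s}.$$

**Table 4.1:** Exponents of $\sigma$ in the error for the quartic functional (1.4)

| $p$ | 0.51 | 0.53 | 0.55 | 0.56 | 0.58 | $\ge7/12$ |
|---|---|---|---|---|---|---|
| All estimators | 0.226 | 0.610 | 0.923 | 1 | 1 | 1 |
| Degree $4\le D\le\sigma^{-o(1)}$ | 0.154 | 0.429 | 0.667 | 0.774 | 0.970 | 1 |

For large $k$, low-degree estimators can lose almost the whole exponent. Take $k\ge5$ and $s=1/k$. The optimal rate is then $\sigma$, while $\beta=4(k+1)/(k^2+4)$ tends to 0 as $k\to\infty$.

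## 5. The degree needed for the optimal rate

For $k\ge3$, the last term of (4.4) falls to $\sigma^\alpha$ at $D=n_\sigma$. When $p$ is near $1/2$, this degree is also sufficient.

**Theorem 5:** Let $k\ge3$ and $s<1/(2k+2)$. For every finite $D\ge1$,

$$c\Big[1+\Big(\frac{n_\sigma}D\Big)^{(k-2)\beta/4}\Big]\le\frac{r_D}{r_\infty}\le C\Big[1+\Big(\frac{n_\sigma}D\Big)^{1/2}\Big].$$

Thus polynomials of degree $D=D(\sigma)$ attain the optimal rate if and only if $\liminf D/n_\sigma>0$.

For (1.4), the condition is $p<13/24$, and $n_\sigma=\sigma^{-1/(3p-1)}$. The polynomial is obtained by smoothing the block estimators and cutting off their Hermite expansions, as follows.

**Lemma 5.1:** Let $\xi\sim N(\theta,I)$ and $\xi'\sim N(0,I)$ be independent, in any finite dimension. Let $|g|\le1$ and $h(\xi)=E[g(\xi+\sqrt8\,\xi')\mid\xi]$. For each $D\ge1$ there is a polynomial $h_D$ of degree at most $D$ such that $E_\theta(h-h_D)^2\le2/D$ whenever $\|\theta\|^2\le D$.

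We do not determine the exact order of $r_D$ at intermediate degrees. We also leave open whether the logarithm in Theorem 2 is necessary for $k\ge3$.

## 6. A lower bound for polynomial time

The preceding results are unconditional. To cover all fast algorithms we need a hardness assumption.

Count as one step an arithmetic operation, a comparison, a square root, an exponential, or a draw of a uniform or normal variable. A polynomial-time estimator is given $\sigma$, may request coordinates of $y$, and stops within a number of steps polynomial in $1/\sigma$.

Consider a random $k$-uniform hypergraph on $m$ vertices. Under the null hypothesis, the hyperedges are present independently with probability $1/2$. Under the alternative, all hyperedges inside a uniformly chosen set of $\kappa$ vertices are added. We use the following form of the hypergraph planted clique conjecture (Zhang and Xia (2018), Luo and Zhang (2020)), in the model of computation just described.

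**Hypothesis HPC$_k$:** For each $0<\varepsilon<1/2$ and $\kappa=\lceil m^{1/2-\varepsilon}\rceil$, no test running in time polynomial in $m$ has both error probabilities tending to 0.

**Theorem 6:** Let $k\ge3$ and $s<1/4$, and assume HPC$_k$. Then no polynomial-time estimator satisfies $r(\hat T)=O(\sigma^b)$ with $b>\beta$.

In this range, and under this hypothesis, the truncation estimator therefore has the best exponent among polynomial-time estimators.

## 7. Proofs

We use two standard facts.

*Splitting* (see Nemirovski (2000)). Let $\xi\sim N(\nu,\sigma^2)$, and let $w_1,\dots,w_L$ be i.i.d. $N(0,1)$, independent of $\xi$. A covariance calculation shows that the variables $\xi+\sigma\sqrt L\,(w_l-\bar w)$ are i.i.d. $N(\nu,L\sigma^2)$. In this way we obtain from $y$ independent copies $y^{(v)}=x+\tau z^{(v)}$, $v=0,\dots,k$, where $\tau=\sigma\sqrt{k+1}$.

*Hypercontractivity* (O'Donnell (2014), Chapters 9 and 11). A polynomial $g$ of degree at most $d$ in independent standard normal variables, or in independent random signs, satisfies

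$$\|g\|_{L^q}\le(q-1)^{d/2}\|g\|_{L^2},\qquad q\ge2. \tag{7.1}$$

### Proof of Proposition 2.1

Take finitely many arrays such that each index occurs in one or two of them. Multiply them and sum over the indices that occur twice. Then

$$\|\text{resulting array}\|\le\text{product of the norms of the arrays}. \tag{7.2}$$

For two arrays this is the Cauchy–Schwarz inequality for a matrix product. The general case follows by absorbing one array at a time. Applied to absolute values, (7.2) gives the absolute convergence of (1.3).

Now fix the indices of all edges not meeting $v$. Each $X_w$, $w\ne v$, becomes a vector $\xi_w$ in its one remaining index $j_{vw}$. The sum over the remaining indices is $\langle X_v,\bigotimes_{w\ne v}\xi_w\rangle$, whose absolute value is at most $\|X_v\|_*\prod_{w\ne v}\|\xi_w\|$. As a function of the fixed indices at $w$, $\|\xi_w\|$ is an array of norm $\|X_w\|$. Summing over the fixed indices and using (7.2) proves (a).

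For (b), take a $1/(2k)$-net of the unit sphere of $\mathbb R^n$ with at most $(4k+1)^n$ points. Replacing $u_1,\dots,u_k$ by their nearest net points changes $\langle Z,u_1\otimes\cdots\otimes u_k\rangle$ by at most $\|Z\|_*/2$. Hence $\|Z\|_*$ is at most twice the largest absolute value of $(4k+1)^{kn}$ centered normal variables with variances at most 1. The second moment of this maximum is $O(n)$. ∎

### Proof of Proposition 2.2

Each assignment $(j_{vw})$ determines unique powers of 2 with $n_v/2<|\mathbf j_v|\le n_v$. The inequalities $j_{vw}\le n_w$ then hold automatically. Both ends of an edge with the largest index attain $|\mathbf n|$. This proves the decomposition.

If $|\mathbf j|=m$, then $(m/2)^k\le(m-1)^k+1\le i(\mathbf j)\le m^k$. So the entries of $x^{\mathbf n,v}$ are at most $4^{kp}n_v^{-k/2-s}$ in absolute value. At most $\prod_{w\ne v}\min(n_v,n_w)$ of them are nonzero. Thus $\|x^{\mathbf n,v}\|\le R_{\mathbf n,v}$.

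Let $N=|\mathbf n|$ and $\omega=\prod_v(n_v/N)$. Every $v$ satisfies

$$4^{kp}N^{-s}\omega^{1/2}\le R_{\mathbf n,v}\le4^{kp}n_v^{-s},$$

with equality on the left when $n_v=N$. Use this equality at two vertices and the upper bound at the others. We obtain

$$\Pi_{\mathbf n}\le CN^{-(k+1)s}\omega^{1-s},\qquad \Pi_{\mathbf n}/R_{\mathbf n}\le CN^{-ks}\omega^{1/2-s}.$$

For $t>0$ we have $\sum_{|\mathbf n|=N}\omega^t\le(1-2^{-t})^{-(k+1)}$, which gives (2.2). Finally $|T_{\mathbf n}(x)|\le\Pi_{\mathbf n}$, and summing over $N=2n,4n,\dots$ gives (2.3). ∎

### Proof of Theorem 1

Restrict all arrays to $[n]^k$, and let $U=\Lambda(y^{(0)},\dots,y^{(k)})$. Then $E(U\mid y)$ is a polynomial with mean $T(x^{[n]})$, so it equals $\hat T_{UT}$. It is therefore enough to bound the variance of $U$.

By multilinearity, $U-T(x^{[n]})=\sum_{S\ne\emptyset}\tau^{|S|}\Lambda_S$. Here $\Lambda_S$ has argument $z^{(v)}$ for $v\in S$ and argument $x$ elsewhere.

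Let $l=|S|$. Different assignments of indices to the edges meeting $S$ give orthonormal products $\prod_{v\in S}z^{(v)}(\mathbf j_v)$. The coefficient of such a product is a contraction of $k+1-l$ copies of $x$. It does not depend on the $l(l-1)/2$ indices of the edges inside $S$. By (7.2),

$$E\Lambda_S^2\le n^{l(l-1)/2}\|A\|^{2(k+1-l)}.$$

The logarithm of $\sigma^{2l}n^{l(l-1)/2}$ is convex in $l$, so its maximum is at $l=1$ or $l=k+1$. Together with (2.3), this gives

$$r(\hat T_{UT})\le C\big[\sigma+(\sigma n^{k/4})^{k+1}+n^{-(k+1)s}\big].$$

For the chosen $n$, the last two terms have order $\sigma^\beta$. ∎

### Proof of Theorem 2

The array $x^{\mathbf n,v}$ is feasible in the minimization. Hence

$$\|\hat X^{\mathbf n,v}-x^{\mathbf n,v}\|_*\le2\sigma\|z^{\mathbf n,v}\|_*.$$

Replace the arguments of $\Lambda$ one at a time. At each stage the argument at $w$ has Euclidean norm at most $R_{\mathbf n,w}$. So (2.1) gives

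$$|\hat T_{\mathbf n}-T_{\mathbf n}(x)|\le2\sigma\,\frac{\Pi_{\mathbf n}}{R_{\mathbf n}}\sum_v\|z^{\mathbf n,v}\|_*. \tag{7.3}$$

By Proposition 2.1(b), (2.2) and Minkowski's inequality,

$$\Big\|\sum_{|\mathbf n|=N}\big(\hat T_{\mathbf n}-T_{\mathbf n}(x)\big)\Big\|_{L^2}\le C\sigma N^{1/2-ks}. \tag{7.4}$$

Sum over $N=1,2,4,\dots,n$ and add (2.3). The three cases follow from

$$\sigma n_\sigma^{1/2-ks}=n_\sigma^{-(k+1)s}=\sigma^\alpha$$

and the fact that $\alpha-1$ has the sign of $s-1/(2k)$. ∎

### Proof of Theorem 3

Fix $0<\varepsilon<1$ and a finitely supported unit vector $h$. For some $t_0>0$, the segment $x_t=(1-\varepsilon)A+th$, $|t|\le t_0$, lies in $\Sigma$. The Fisher information for $t$ is $\sigma^{-2}$, and $g(t)=T(x_t)$ is a polynomial.

Give $t$ the prior density $t_0^{-1}\cos^2(\pi t/2t_0)$. The van Trees inequality (Gill and Levit (1995)) gives

$$r_\infty^2\ge\frac{(Eg'(t))^2}{\sigma^{-2}+\pi^2/t_0^2}.$$

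Letting $\sigma\to0$ and then $t_0\to0$, we get

$$\liminf r_\infty/\sigma\ge|g'(0)|=(1-\varepsilon)^k|\langle\nabla T(A),h\rangle|.$$

The supremum of the right side over $\varepsilon$ and $h$ is $V$.

For the upper bound, fix a power of 2, say $m$, and use the estimator

$$T(y^{[m]})+\sum_{m<|\mathbf n|\le n}\hat T_{\mathbf n}.$$

The function $F(x)=T(x^{[m]})$ is a fixed polynomial in finitely many variables. Uniformly on $\Sigma$, therefore,

$$F(y)-F(x)=\sigma\langle\nabla F(x),z\rangle+O_{L^2}(\sigma^2).$$

All coefficients of $T$ are nonnegative, so $\|\nabla F(x)\|\le V$ on $\Sigma$. The bias (2.3) is $o(\sigma)$ because $\alpha>1$. By (7.4),

$$\limsup r_\infty/\sigma\le V+Cm^{1/2-ks},$$

with $s$ read as $1/3$ if $s\ge1/2$. Let $m\to\infty$. ∎

### Proof of Lemma 4.1

The likelihood ratio of $x$ against 0 has the Hermite expansion $\sum_\nu(x/\sigma)^\nu\,\mathrm{He}_\nu(y/\sigma)/\nu!$, over multi-indices $\nu$. Let $L$ be its average under $H_1$, and let $L_d$ be the part of $L$ with total degree $d$. If $x,x'$ are independent draws from the prior, the multinomial theorem gives

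$$E_0L_d^2=\frac{E\langle x,x'\rangle^d}{\sigma^{2d}\,d!}=\frac{a^{2d}\,ES_n^{kd}}{\sigma^{2d}\,d!},$$

where $S_n$ is a sum of $n$ independent random signs.

By (7.1) and $|S_n|\le n$, we have $E|S_n|^{kd}\le(kn\min(d,n))^{kd/2}$. Also $d!\ge(d/e)^d$. For $1\le d\le D$ it follows that

$$E_0L_d^2\le\big[e\,k^{k/2}\sigma^{-2}n^{-2s-k/2}\min(d,n)^{k/2-1}\big]^d\le2^{-d}.$$

So the projection of $L$ on degrees at most $D$ has squared norm at most 2. Apply the Cauchy–Schwarz inequality to $E_1g=E_0(gL)$. ∎

### Proof of Theorem 4

Suppose (4.3) holds, and let $\hat T$ be an estimator in the class considered, with finite error $r$. Since $T(0)=0$, we have $E_0\hat T^2\le r^2$. By (4.2), $E_1\hat T\ge n^{-(k+1)s}-r$. Lemma 4.1 now gives

$$r\ge\frac{n^{-(k+1)s}}{1+\sqrt2}.$$

For a large constant $C$, (4.3) holds with $n=\lceil Cn_\sigma\rceil$, whatever $D$ is. This gives the term $\sigma^\alpha$. For finite $D$ it also holds with $n=\lceil C(D^{k-2}\sigma^{-4})^{1/(4s+k)}\rceil$, which gives the last term of (4.4). The term $\sigma$ comes from Theorem 3. ∎

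### Proof of Lemma 5.1

Work first under $\theta=0$. The function $h$ is the image of $g(3\,\cdot)$ under the Ornstein–Uhlenbeck operator with correlation $1/3$. Its Hermite component of degree $d$ therefore has $L^2$ norm at most $3^{-d}$. By (7.1), this component has $L^4$ norm at most $3^{-d/2}$.

Let $h_D$ be the sum of the components of degree at most $D$. Then

$$\|h-h_D\|_{L^4}^2\le\Big(\sum_{d>D}3^{-d/2}\Big)^2\le2\cdot3^{-D}.$$

The likelihood ratio of $\theta$ against 0 has $L^2$ norm $e^{\|\theta\|^2/2}\le e^{D/2}$. By the Cauchy–Schwarz inequality,

$$E_\theta(h-h_D)^2\le2(\sqrt e/3)^D\le2/D.\qquad∎$$

### Proof of Theorem 5

Here $r_\infty\asymp\sigma^\alpha$. The lower bound follows from (4.4), because $(\sigma n_\sigma^{-(k-2)/4})^\beta=\sigma^\alpha$.

For the upper bound, fix a block with $|\mathbf n|=N$. Put

$$U_v=x^{\mathbf n,v}/R_{\mathbf n,v},\qquad \eta=\max\big\{\tau/R_{\mathbf n},\ \sqrt{(k+1)/D}\big\}.$$

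Restrict and rescale $y^{(v)}$ in the same way, and add independent normal noise. This produces $U_v+\eta Z_v$, where the $Z_v$ are independent standard normal arrays on $[N]^k$. The vector $\xi=(U_v/\eta+Z_v)_v$ is $N(\theta,I)$, with $\|\theta\|^2\le(k+1)/\eta^2\le D$.

For $\zeta=(\zeta_v)_v$, let $\hat U_v$ be a point of the Euclidean unit ball nearest to $\eta\zeta_v$ in $\|\cdot\|_*$, with ties broken as in Section 3. Put $g(\zeta)=\Lambda(\hat U_0,\dots,\hat U_k)$, so that $|g|\le1$.

The argument for (7.3), with noise level $3\eta$, shows that $g(\xi+\sqrt8\,\xi')$ estimates $\Lambda(U_0,\dots,U_k)$ with $L^2$ error at most $C\eta\sqrt N$. By Jensen's inequality the same holds for $h(\xi)$. By Lemma 5.1 it also holds for $h_D(\xi)$, since $D^{-1/2}\le\eta$.

The vector $\xi$ is linear in $y$ and in the auxiliary normal variables. Thus $\Pi_{\mathbf n}E(h_D(\xi)\mid y)$ is a polynomial in $y$ of degree at most $D$. It estimates $T_{\mathbf n}(x)$ with $L^2$ error at most

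$$C\sqrt N\,\big(\sigma\Pi_{\mathbf n}/R_{\mathbf n}+D^{-1/2}\Pi_{\mathbf n}\big).$$

Sum these polynomials over the blocks used in (3.1). By (2.2) and (2.3),

$$r_D\le C\sum_{N=1,2,4,\dots,n}\big(\sigma N^{1/2-ks}+D^{-1/2}N^{1/2-(k+1)s}\big)+Cn^{-(k+1)s}.$$

Both powers of $N$ are positive. The right side is therefore at most $C\sigma^\alpha[1+(n_\sigma/D)^{1/2}]$. ∎

### Proof of Theorem 6

Suppose such an estimator $\hat T$ exists. Since $b>\beta$, we have $b(s+k/4)>(k+1)s$. We can therefore choose a small rational $\varepsilon>0$ and a rational $\gamma$ such that

$$\gamma=s+k/4-k\varepsilon/2+\varepsilon',\qquad \varepsilon'>0,\qquad b\gamma>(k+1)(s+\varepsilon'). \tag{7.5}$$

Given a hypergraph on $m$ vertices, let $n=2^l$ be the least power of 2 not below $m$. Set $\sigma=2^{-\lceil l\gamma\rceil}$. With $\kappa=\lceil m^{1/2-\varepsilon}\rceil$,

$$\sigma\kappa^{k/2}\asymp n^{-s-\varepsilon'}. \tag{7.6}$$

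*Step 1: from hyperedges to normal variables.* We use the device of Ma and Wu (2015) and Brennan *et al* (2018). Let $\varphi$ be the standard normal density, and put

$$\mu_0=1/l,\qquad \psi(t)=\min\{1,\tfrac12e^{\mu_0t-\mu_0^2/2}\}.$$

For each $k$-set of vertices, draw standard normal variables $t$ until one is accepted. Accept with probability $\psi(t)$ if the hyperedge is present, and with probability $1-\psi(t)$ if it is absent. Output 0 after $n$ failures.

The number

$$\rho=1-2\int\psi\varphi=\int\big(\varphi(t-\mu_0)-2\varphi(t)\big)_+dt\le P\{N(\mu_0,1)>l\log2\}$$

is smaller than every power of $1/n$. The accepted variables have densities $2\psi\varphi/(1-\rho)$ and $2(1-\psi)\varphi/(1+\rho)$ respectively. In total variation, the first is within $O(\rho)$ of $N(\mu_0,1)$, and their average is within $O(\rho)$ of $N(0,1)$. The probability of $n$ failures is exponentially small.

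Split each output into $k!$ copies and rescale them to unit variance. Place the copies at the $k!$ orderings of the $k$-set, and fill the rest of $[n]^k$ with independent standard normal variables. Given the planted set, the resulting array is within $o(1)$ in total variation of

$$\mu B+Z,\qquad \mu=\mu_0/\sqrt{k!}.$$

Here $Z$ is standard normal and $B$ is the indicator of the $k$-tuples of distinct planted vertices. Under the null hypothesis, $B=0$.

*Step 2: moving the signal into $\Sigma$.* Let $O$ be the orthogonal Hadamard matrix of order $n$, with its columns multiplied by independent random signs. Apply $\sigma O^{\otimes k}$ to the array. Answer any request for a coordinate outside $[n]^k$ with independent $N(0,\sigma^2)$ noise. Given the planted set and the signs, the data follow (1.1) up to $o(1)$ in total variation, with

$$x=\sigma\mu\,O^{\otimes k}B.$$

Each entry of $O^{\otimes k}B$ is a polynomial of degree $k$ in the signs. It has at most $\binom\kappa k$ distinct multilinear monomials, with coefficients at most $k!\,n^{-k/2}$ in absolute value. By (7.6), each entry of $x$ has $L^2$ norm at most $Cn^{-k/2-s-\varepsilon'}$.

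On $[n]^k$ we have $A_{\mathbf j}\ge n^{-k/2-s}$. Fix $q>\max(2,k/\varepsilon')$. Then (7.1) and Markov's inequality give

$$P\{x\notin\Sigma\}\le Cn^{k-q\varepsilon'}\to0.$$

*Step 3: the test.* In (1.3), each edge contributes a factor $O^{\top}O=I$. Hence $T(x)=(\sigma\mu)^{k+1}T(B)$. Let $K=k(k+1)/2$ be the number of edges. Under the alternative, every assignment of distinct planted vertices to the edges contributes 1 to $T(B)$, and no assignment contributes a negative amount. Therefore

$$T(x)\ge t_n:=(\sigma\mu)^{k+1}\kappa(\kappa-1)\cdots(\kappa-K+1)\asymp\big(n^{-s-\varepsilon'}/l\big)^{k+1}.$$

Under the null hypothesis, $T(x)=0$. By (7.5), $r(\hat T)=O(n^{-b\gamma})=o(t_n)$.

Reject the null hypothesis when $\hat T>t_n/2$. By Chebyshev's inequality, both error probabilities tend to 0. Every step takes time polynomial in $m$, which contradicts HPC$_k$. ∎
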